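# LOCAL DENOISER RESPONSES FAVOR ISOLATED MODES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A split-Gibbs sampler can replace its denoising conditional by the conditional mean plus input-dependent noise, obtained from the denoiser's Jacobian or from a finite-difference response. For Gaussian priors, a small conditional error then gives a small stationary error. We ask what weights the chain assigns to separated modes, using finite priors, the exact denoiser, and vanishing coupling. For atoms on a line, all stationary mass moves to the most isolated ones, whatever the prior weights and the measurement. This holds for the exact response, for full moment matching, and, under a mild spacing condition, for the finite difference. For the first two updates, we determine the exponential rate of every weight in any dimension through a spanning-tree problem on the Delaunay complex. Clipping the Jacobian does not remove the failure. Capping the length of the perturbation does: the capped chain recovers the posterior weights of every finite prior, with no additional denoiser call. Among monotone scalar Jacobian rules, the tail condition behind this repair is also necessary.

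## 1 INTRODUCTION

When several signals explain a measurement, a posterior sampler should visit each in the right proportion. *Diffusion Posterior Sampling with Local Denoiser Responses* (Anonymous, n.d.), called LDR below, makes split-Gibbs sweeps inexpensive by adding one directional response to the denoiser's prediction. Its stationary guarantee is for a Gaussian prior. For multimodal priors, LDR observes that Jacobian eigenvalues may exceed one, so that no additive residual can restore the covariance.

For separated modes, this excess occurs only in thin layers between them. Those layers have exponentially small probability and barely affect a calibration table. They are also where the chain changes mode. We ask whether the response inside these layers changes the stationary weights, and whether the exact covariance would do better.

Consider atoms at $0,1,3$ and coupling $\eta$. The chain reaches the boundary between $0$ and $1$ at a rate of roughly $e^{-1/(8\eta^2)}$. The true conditional chooses one of these two atoms. A Gaussian with the same mean and variance can instead throw the state to $3$, with probability bounded away from zero. Returning from $3$ happens at the much smaller rate $e^{-1/(2\eta^2)}$. The third atom therefore absorbs the stationary mass, however small its posterior weight.

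We turn this mechanism into a geometric criterion in every dimension (Theorem 1) and an exact rate formula (Theorem 2). We then identify a tail condition that gives the correct weights for every finite prior, with a converse (Theorem 3). The static one-call update satisfies it, whereas full moment matching does not. A capped two-call update satisfies it and remains input-dependent.

## 2 BACKGROUND

Let $\mathcal X\subset\mathbb R^d$ be a finite set of at least two atoms, with prior weights $p_a>0$. For a measurement $y\sim\mathcal N(Ax,\sigma_y^2I)$, the posterior weights are $w_a\propto p_a\exp(-|y-Aa|^2/2\sigma_y^2)$. We allow $A=0$. The responsibilities, Bayes denoiser, and Jacobian are

$$r_a(u)\propto p_ae^{-|u-a|^2/2\eta^2},\qquad m(u)=\sum_ar_a(u)\,a,\qquad J(u)=\eta^{-2}\sum_ar_a(u)(a-m)(a-m)^\top .$$

The prior and measurement stay fixed as $\eta\to0$. The letters $C$ and $\gamma$ denote large and small positive constants independent of $\eta$. Estimates are for sufficiently small $\eta$.

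**The observation update.** Like LDR, we use the compensated update of Wang et al. (2026, Appendix A.5):

$$u\mid x\sim\mathcal N(Tx,\eta^2F),\qquad Tx=x+\eta^2\sigma_y^{-2}A^\top(y-Ax),\qquad F=I-\eta^2\sigma_y^{-2}A^\top A. \tag{1}$$

Expanding the squares gives

$$r_a(u)\propto w_a\,\mathcal N(u;Ta,\eta^2F). \tag{2}$$

Alternating (1) with an exact draw from $r(u)$ therefore preserves the weights $w$.

**Approximate denoising chains.** Bengio et al. (2013) obtain consistency at fixed corruption when the entire conditional is estimated consistently. Zhang et al. (2023) use the Gaussian conditional $\mathcal N(m,\eta^2J)$ and show that it is KL-optimal among Gaussians. They report better samples than with a static covariance, but do not determine the stationary law. Theorem 1 of LDR bounds stationary covariance error for Gaussian priors, independently of the mixing time. Hyvärinen (2025) and Beyler & Bach (2025) analyze related denoising steps, and Burns & Fridovich-Keil (2026) examine failures of likelihood approximations in guided diffusion. We know of no earlier determination of the stationary mode weights of moment-matched denoising chains.

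**Rare transitions.** That state-dependent noise can change the occupation of wells is Landauer's (1975) blowtorch principle. Bergin & Lipman (1996) make a related point about state-dependent mutations. The spanning-tree method is due to Freidlin & Wentzell (2012). Our height function is half the squared Delaunay radius function (see Bauer & Edelsbrunner, 2017), and truncation is a familiar stabilizer for Langevin proposals (Roberts & Tweedie, 1996). The contributions here are the transition geometry created by the denoiser, the limits it selects, and the consistency theorem, which requires transition rates with their prefactors.

## 3 METHOD

### 3.1 FOUR PRIOR UPDATES

With independent standard Gaussian vectors $e,e'$, write a prior update as

$$z=m(u)+\zeta,\qquad x'=z+\eta R_\eta^{1/2}e'. \tag{3}$$

| Update | Perturbation $\zeta$ | Origin |
|---|---|---|
| Static | $0$ | LDR, Section 3.1 |
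| Moment matching | $\eta J(u)^{1/2}e$ | Zhang et al. (2023) |
| Exact response | $\eta J(u)e$ | LDR, Proposition 1 |
| Finite difference | $\theta^{-1}[m(u+\theta\eta e)-m(u)]$ | LDR, Section 3.2 |

We call the middle two the *Gaussian rules*. For the finite difference, fix $0<\theta<1$; LDR uses $\theta=0.02$. For the other rules set $\theta=0$. Throughout, $\tau=1+\theta^2$.

The table $R_\eta\succeq0$ may be any matrix with $\|R_\eta\|=o(\eta^2)$. This covers the population versions of both LDR tables. Their coefficients are at most $\eta^{-2}\mathbb E|x-m(x+\eta e)|^2$, which is exponentially small by comparison with rounding to the nearest atom.

### 3.2 CAPPING THE RESPONSE

The capped update replaces $\zeta$ by

$$\zeta\,\min\{1,\eta\Lambda_\eta/|\zeta|\},\qquad \Lambda_\eta=\sqrt d+\log(1/\eta). \tag{4}$$

For a log-concave prior, $0\preceq J\preceq I$, so every rule above has $|\zeta|\le\eta|e|$. In that setting the cap acts with probability at most $\exp[-\frac12\log^2(1/\eta)]$ per sweep.

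### 3.3 STATIONARY WEIGHTS AND READOUT

Define the *core* and the *home* of an atom by

$$B_a=\{u:r_b(u)<\eta^{10}\text{ for all }b\ne a\},\qquad H_a=\{z:|z-a|\le\eta^3\},$$

and put $H=\bigcup_aH_a$. All four rules and their capped versions are quiet inside a mode:

**(Q)** If $u$ and $u+\theta\eta e$ lie in the same core, then $|\zeta|\le C\eta^5(1+|e|)$.

Indeed, $|m-a|\le C\eta^{10}$ and $\|J\|\le C\eta^8$ on $B_a$. Under (Q), the chain has a unique stationary law (Lemma 1). Let $\nu$ be its $u$-marginal, and define the *stationary weight* $\mu_a=\Pr(z\in H_a)$.

An exact final observation/prior sweep, as in LDR's theorem, returns $a$ with probability $\mu_a+O(e^{-\gamma/\eta^2})$. The limits of $\mu_a$ are therefore also the limits of the output weights.

## 4 WHAT DETERMINES THE WEIGHTS

Full proofs are in Appendix A. Let $N(v)$ be the set of atoms nearest to $v$, and let $D_a=\min_{b\ne a}|a-b|$ be the *isolation* of $a$.

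The *throw* of an ordered pair $(b,c)$ is the set of points $b+t(c-b)$, with $t\in\mathbb R$ for a Gaussian rule and $0<t<1/\theta$ for the finite difference. Write $a\leadsto c$ if there is a finite sequence of ordered pairs such that:

- the first pair consists of $a$ and one of its nearest neighbors;
- each later pair, as a set, equals $N(v)$ for some $v$ in the preceding throw;
- the last throw contains a point $v$ with $N(v)=\{c\}$.

For a Gaussian rule, it suffices that the line through $a$ and its nearest neighbor enter the interior of the Voronoi cell of $c$.

**Theorem 1 (Transfer to isolated atoms).** *Use a Gaussian rule or the finite difference. If $a\leadsto c$, then*

$$\mu_a\le\eta^{-C}\exp\!\left(-\frac{D_c^2-D_a^2}{8\tau\eta^2}\right)\mu_c. \tag{5}$$

*In particular, $\mu_a\to0$ if $D_c>D_a$, for all prior weights and all measurements.*

**Corollary 1 (Collapse).**

*(a) Let the atoms be collinear. Use a Gaussian rule, or use the finite difference and assume that adjacent gaps differ by a factor less than $2(1/\theta-1)$. With $D_*=\max_aD_a$,*

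$$\mu_a=\eta^{O(1)}\exp\!\left(-\frac{D_*^2-D_a^2}{8\tau\eta^2}\right).$$

*(b) Draw $n$ atoms independently from any density on $\mathbb R^d$, and use a Gaussian rule. The number of atoms with $\limsup_{\eta\to0}\mu_a>0$ is $o(n)$ in probability as $n\to\infty$.*

At $\theta=0.02$, the permitted gap ratio is $98$. For the atoms $0,1,3$, the first two have weight $\eta^{O(1)}e^{-3/(8\tau\eta^2)}$. Yet one sweep started from the posterior changes the weights by only $O(e^{-\gamma/\eta^2})$. Thus an exponentially small one-sweep error is compatible with a limiting total variation error of $1-w_3$.

For the Gaussian rules, all exponents can be computed. Let $\mathcal D=\{N(v):v\in\mathbb R^d\}$ be the set of Delaunay faces, with dual Voronoi faces $V_E=\{v:E\subseteq N(v)\}$. Give the complete directed graph on $\mathcal D$ the edge costs

$$\operatorname{cost}(E,E')=\tfrac12\operatorname{dist}(\operatorname{aff}E,V_{E'})^2, \tag{6}$$

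where $\operatorname{aff}E$ is the affine hull. Let $W(a)$ be the least total cost of a spanning tree directed toward $\{a\}$.

Write $\operatorname{dir}E$ for the span of the differences in $E$. Say that $\mathcal X$ has a *right angle* if it has two subsets whose direction spaces each contain a nonzero vector orthogonal to the other space. Almost every configuration has none.

**Theorem 2 (Exact exponents).** *For moment matching and every finite prior,*

$$\lim_{\eta\to0}-\eta^2\log\mu_a=W(a)-\min_bW(b). \tag{7}$$

*The same formula holds for the exact response if $A=0$ or $\mathcal X$ has no right angle.*

Under these hypotheses, the covariances $J^2$ and $J$ give identical exponents. Supplying the missing residual $J-J^2$ exactly, at every input, would not prevent collapse.

The affine hull in (6) is the source of the problem: the update extrapolates beyond the atoms between which the denoiser is undecided. The following condition rules this out at the relevant scale.

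**(T)** For every $\varepsilon>0$, $\ \eta^2\log\sup_u\Pr(|\zeta|>\varepsilon\mid u)\to-\infty$.

**Theorem 3 (Consistency and its converse).**

*(a) For every finite prior in every dimension, (Q) and (T) imply $\mu_a\to w_a$ for all $a$. This applies to the static update and to every capped update (4).*

*(b) Let $d=1$. Suppose the conditional law of $\zeta$ is symmetric and depends only on $(\eta,J(u))$, that $|\zeta|$ is stochastically nondecreasing in $J$, and that (Q) holds with $\theta=0$ for every finite prior. If (T) fails for some finite prior, there are three atoms and a sequence $\eta\to0$ along which the rightmost atom has stationary weight tending to one, for all prior weights and measurements.*

Within the class in (b), condition (T) is thus equivalent to consistency for all finite priors. The converse covers every rule $\zeta=\eta f(J)e$ with $f\ge0$ nondecreasing, $f\not\equiv0$, and $f(j)=O(\sqrt j)$ near zero. In particular, replacing $J$ by $\min(J,1)$ fails. Moment matching with a random sign in place of the Gaussian probe also fails.

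## 5 SMOOTH MIXTURES AT FIXED COUPLING

Collapse does not require a singular prior or a vanishing coupling.

**Proposition 1.** *Let $d=1$, $A=0$, $\eta=1$, and $R_\eta\in[0,1]$, and use a Gaussian rule. Take a three-component Gaussian mixture with fixed positive weights, common variance $\kappa>0$, and centers $-g,g,D$. For every sufficiently large fixed $g$, the stationary law of $u$ satisfies $\nu([3D/4,\infty))\to1$ as $D\to\infty$.*

Under the exact chain, this probability tends to the weight of the third component. Moment matching without a table is exact for each component alone, so the error comes entirely from their interaction.

## 6 DISCUSSION

Input-dependent noise can improve a local conditional while destroying the relative weights of modes. For finite priors, the cap restores those weights at no additional forward cost, and it is almost never active in the log-concave setting.

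These results concern the Bayes denoiser and stationary laws. They do not describe a learned denoiser on a finite annealing schedule, and we do not claim that they explain LDR's experiments. Mode changes are exponentially rare here, even for the exact chain. However, the proof of Theorem 1 shows that the erroneous transfer is, up to a power of $\eta$, as frequent as leaving the starting mode at all. Consistency of the cap is proved only for finite priors, and Theorem 2 does not cover the finite difference. We report no experiments.

## REFERENCES

Anonymous. Diffusion posterior sampling with local denoiser responses. Manuscript under review, n.d.

U. Bauer and H. Edelsbrunner. The Morse theory of Čech and Delaunay complexes. *Transactions of the AMS*, 2017.

Y. Bengio, L. Yao, G. Alain, and P. Vincent. Generalized denoising auto-encoders as generative models. *NeurIPS*, 2013.

J. Bergin and B. L. Lipman. Evolution with state-dependent mutations. *Econometrica*, 1996.

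E. Beyler and F. Bach. Optimal denoising in score-based generative models: The role of data regularity. arXiv:2503.12966, 2025.

B. A. Burns and S. Fridovich-Keil. When, why, and how do diffusion posterior samplers fail? A finite-sample lens. arXiv:2605.30330, 2026.

M. I. Freidlin and A. D. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, third edition, 2012.

A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 1952.

A. Hyvärinen. A noise-corrected Langevin algorithm and sampling by half-denoising. arXiv:2410.05837, revised 2025.

R. Landauer. Inadequacy of entropy and entropy derivatives in characterizing the steady state. *Physical Review A*, 1975.

G. O. Roberts and R. L. Tweedie. Exponential convergence of Langevin distributions and their discrete approximations. *Bernoulli*, 1996.

W. Wang, J. Weare, and A. R. Dinner. Composing diffusion priors with explicit physical context via generative Gibbs sampling. arXiv:2605.10642, 2026.

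M. Zhang, A. Hawkins-Hooker, B. Paige, and D. Barber. Moment matching denoising Gibbs sampling. *NeurIPS*, 2023.

## A DERIVATIONS AND PROOFS

We follow the sequence $u\to z\to u'\to z'$. By (1) and (3),

$$u'\mid z\sim\mathcal N\big(Tz,\eta^2(F+FR_\eta F)\big),\qquad F=I+O(\eta^2),\qquad Tz-z=O\big(\eta^2(1+|z|)\big). \tag{8}$$

An event is *superexponentially small* if $\eta^2$ times its log-probability tends to $-\infty$. The event $|e|>\eta^{-3/2}$ is an example.

A stationary chain $(X_k)$ enters and leaves any set $O$ with equal one-step probability. A union bound over the entrance time gives

$$\Pr(X_0\notin O,\ X_k\in O\text{ for some }k\le n)\le n\Pr(X_0\in O,\ X_1\notin O). \tag{9}$$

### A.1 RETURNING HOME

**Lemma 1.** *Assume (Q).*

*(a) From every $z$, the point $u'$ lies in a core with probability at least $1/2$, and $z'\in H$ with probability at least $\gamma$.*

*(b) From $z\in H_a$, the probability that $z'\notin H_a$ is at most $\eta^{-C}e^{-D_a^2/(8\tau\eta^2)}$.*

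*(c) The stationary law exists and is unique. Both $1-\sum_a\mu_a$ and $|\int r_a\,d\nu-\mu_a|$ are $O(e^{-\gamma/\eta^2})$.*

*Proof.* By (Q), $z'\in H_a$ whenever $u'$ and $u'+\theta\eta e$ lie in $B_a$ and $|e|\le\eta^{-3/2}$.

(a) There are finitely many bisector hyperplanes. By (8), for a small constant $\gamma_0$, the point $u'$ is at distance at least $\gamma_0\eta$ from all of them with probability at least $1/2$. It then lies in a core. If also $|e|\le\gamma_0/2$, the probe point lies in the same core.

(b) The core $B_a$ contains the ball about $a$ of radius $D_a/2-C\eta^2\log(1/\eta)$. Both $u'$ and its probe point are Gaussian, with mean $a+O(\eta^2)$ and covariance at most $\eta^2(\tau+O(\eta^2))I$. The Gaussian tail bound applies.

(c) Part (a) and (8) give a Doeblin minorization, hence existence and uniqueness. Balancing entrances to $H$ against exits gives $\gamma\Pr(z\notin H)\le e^{-\gamma/\eta^2}$. Finally, $\mathbb E[r_a(u')\mid z]\ge1-e^{-\gamma/\eta^2}$ for $z\in H_a$. ∎

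### A.2 TRANSFER TO ISOLATED ATOMS

*Proof of Theorem 1.* Assume $c\ne a$. Say that a point $v$ is *hit* when $|z-v|\le\eta$. We prove two bounds.

1. Suppose $N(v)=\{b,b'\}$ and $v$ is hit. Any fixed point of the throw of $(b,b')$ is hit in the next sweep with probability at least $\eta^C$.
2. Suppose $z\in H_a$ and $b'$ is a nearest neighbor of $a$. Any fixed point of the throw of $(a,b')$ is hit in the next sweep with probability at least $\eta^Ce^{-D_a^2/(8\tau\eta^2)}$.

In case 2, put $b=a$ and $v=(a+b')/2$. Then $N(v)=\{b,b'\}$, because a third atom in the closed ball with diameter $[a,b']$ would be closer to $a$ than $b'$ is. In both cases let $n$ be the unit vector along $b'-b$.

*Gaussian rules.* Require $|u'-v|\le\eta^2$. By (8), this has probability at least $\gamma\eta^d$ in case 1, and at least $\gamma\eta^de^{-D_a^2/(8\eta^2)}$ in case 2. On this event, $r_b,r_{b'}\ge\gamma$ and the other responsibilities are exponentially small.

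Up to exponentially small errors, $m$ then lies on the segment $[b,b']$ and $J=\lambda nn^\top$ with $\lambda\asymp\eta^{-2}$. For bounded $e$, the perturbation is $s(n\cdot e)n$ up to such an error. Here $s\asymp1$ for moment matching and $s\asymp\eta^{-1}$ for the exact response. The target is hit if $n\cdot e$ falls in a suitable bounded interval of length at least $\gamma\eta^2$. This proves both bounds.

*Finite difference.* Let the target be $b+t(b'-b)$, with $0<\theta t<1$. Choose $v_\eta=v+O(\eta^2)$ at which $r_{b'}/(r_b+r_{b'})=\theta t$. Require the probe point $u'+\theta\eta e$ to be within $\eta^4$ of $v_\eta$. Its denoised value is then $b+\theta t(b'-b)+O(\eta^2)$.

In case 1, require $u'$ to be within $\eta^2$ of $v-\eta n$. In case 2, require it to be within $\eta^2$ of $a+(v-a)/\tau$. Either way, $m(u')=b+O(e^{-\gamma/\eta})$, so the target is hit.

The required balls have volume at least $\eta^C$. The sum of the two Gaussian exponents is $O(1)$ in case 1. In case 2 it is

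$$\frac{|v-a|^2}{2\eta^2}\left(\frac1{\tau^2}+\frac{\theta^2}{\tau^2}\right)+O(1)=\frac{D_a^2}{8\tau\eta^2}+O(1).$$

Both bounds follow.

Now follow the sequence that defines $a\leadsto c$. Once a point with $N(v)=\{c\}$ is hit, the next state lies in $H_c$ with probability $1-o(1)$. So from $H_a$, the chain reaches $H_c$ within a fixed number of sweeps with probability at least $\eta^Ce^{-D_a^2/(8\tau\eta^2)}$. Equation (9) with $O=H_c$ and Lemma 1(b) give

$$\mu_a\,\eta^Ce^{-D_a^2/(8\tau\eta^2)}\le\mu_c\,\eta^{-C}e^{-D_c^2/(8\tau\eta^2)}.\qquad∎$$

*Proof of Corollary 1.* (a) For a Gaussian rule, the first throw contains every atom.

For the finite difference, the throw across a gap of length $g$ meets the cells of both endpoints. It contains the gap's midpoint, which permits reversing direction. It also contains the midpoint of the next gap $g'$ whenever $g+g'/2<g/\theta$, which is the assumed condition.

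Thus $a\leadsto c$ for all $a,c$. By (5), the numbers $\mu_ae^{-D_a^2/(8\tau\eta^2)}$ agree up to powers of $\eta$. Normalize using $\sum_a\mu_a\to1$.

(b) Condition on the first atom $a$. Almost surely it is a Lebesgue point at which the density is positive. After centering at $a$ and rescaling, the other atoms converge to a unit Poisson process, in total variation on bounded windows.

In that process, condition on the point $b$ nearest the origin, and put $D=|b|$. Outside the ball of radius $D$, the process is still Poisson. The balls of radius $4D$ centered at $10kb$, $k\ge1$, are disjoint and lie in that region. Independently, and with the same positive probability, each contains exactly one point $c$, lying within $D$ of its center. Such a point is the unique nearest atom to the center and has $D_c\ge3D$.

Almost surely this occurs for some $k$. Hence it occurs within a fixed large window with probability arbitrarily close to one. The probability that $a\leadsto c$ for some $c$ with $D_c>D_a$ therefore tends to one as $n\to\infty$. Apply Theorem 1, exchangeability, and Markov's inequality. ∎

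### A.3 A FINITE PARTITION AND THE EXACT EXPONENTS

We use two facts about a system of linear inequalities with a fixed matrix.

- If it is feasible, a point violating each inequality by at most $s$ lies within $Cs$ of the solution set, where $C$ depends only on the matrix (Hoffman, 1952).
- If it is infeasible, it remains so under a sufficiently small relaxation, by Farkas' lemma.

Given $u$, let $E_0=\{a:r_a(u)\ge\eta^{10}\}$. The set $V_{E_0}$ is defined by the linear inequalities $|v-a|^2\le|v-b|^2$ for $a\in E_0$ and $b\in\mathcal X$. The point $u$ violates them by at most $C\eta^2\log(1/\eta)$, so $V_{E_0}$ is nonempty.

Let $E\in\mathcal D$ be the nearest set on the relative interior of $V_{E_0}$. Then $E\supseteq E_0$ and $V_E=V_{E_0}$. Assign $u$ to the *block* $B_E$. The blocks partition $\mathbb R^d$, the singleton blocks are the cores, and

$$u\in B_E\quad\Longrightarrow\quad\operatorname{dist}(u,V_E)\le C\eta^2\log(1/\eta),\qquad r_b(u)<\eta^{10}\ \text{ for }b\notin E. \tag{10}$$

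*Proof of Theorem 2.* Let $Q(E,E')=\Pr(u'\in B_{E'}\mid u\in B_E)$ under the stationary law. The vector $(\nu(B_E))_E$ is stationary for $Q$. We show that

$$-\eta^2\log Q(E,E')\longrightarrow\operatorname{cost}(E,E'). \tag{11}$$

*Inner blocks.* Let $V_E^\eta$ consist of the points $v\in V_E$ with $|v-b|^2\ge|v-a|^2+\eta$ for all $a\in E$ and $b\notin E$. This set is nonempty because $E\in\mathcal D$. By Hoffman's bound, it comes within $C\eta$ of every point of $V_E$.

Let $B_E^\circ$ be the $\eta^2$-neighborhood of $V_E^\eta$. On $B_E^\circ$, responsibilities in $E$ are at least $\gamma$, and the others are at most $e^{-\gamma/\eta}$. Hence $B_E^\circ\subseteq B_E$.

Fix $L$. Equations (8) and (10) show that, for either choice $B=B_E$ or $B=B_E^\circ$,

$$\Pr(u'\in B\mid z)=\exp\!\left(-\frac{\operatorname{dist}(Tz,V_E)^2+o(1)}{2\eta^2}\right), \tag{12}$$

uniformly over $z$ for which the distance is at most $L$. For the lower bound, integrate over a ball of radius $\eta^2$ centered at the nearest point of $V_E^\eta$. For all other $z$, the probability is at most $e^{-(L^2-o(1))/(2\eta^2)}$.

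States in $H$ already contribute at least $e^{-C/\eta^2}$ to $\nu(B_E^\circ)$. Taking $L$ large and integrating (12) therefore gives

$$\nu(B_E^\circ)\ge e^{-o(1)/\eta^2}\nu(B_E). \tag{13}$$

*Lower bound on $Q$.* On $B_E^\circ$, up to errors $O(e^{-\gamma/\eta})$, the mean lies in $\operatorname{conv}E$, and $J$ has range $\operatorname{dir}E$ with nonzero eigenvalues of order $\eta^{-2}$. As in Appendix A.2, any fixed point of $\operatorname{aff}E$ is then hit with probability at least $\eta^C$. Choose a point nearest to $V_{E'}$, which exists because both sets are polyhedra. Equations (12) and (13) give the required lower bound.

*Upper bound on $Q$.* We may assume that the cost is positive and that $|e|\le\eta^{-3/2}$. Let $P$ be the orthogonal projection onto $(\operatorname{dir}E)^\perp$. On $B_E$, (10) gives $\|PJ\|\le C\eta^8$ and $\|PJ^{1/2}\|\le C\eta^4$. Thus $z$ lies within $o(1)$ of $\operatorname{aff}E$.

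It remains to replace $z$ by $Tz$ in (12). If $A=0$, they are equal. For moment matching, $|z|\le C\eta^{-3/2}$, so $Tz-z=o(1)$. For the exact response, it suffices by (8) to prove

$$\operatorname{dist}(z,V_{E'})\ge\gamma|z|-C\qquad(z\in\operatorname{aff}E).$$

If this fails, some nonzero $t\in\operatorname{dir}E$ is a recession direction of $V_{E'}$. Take a closest pair $z\in\operatorname{aff}E$, $v\in V_{E'}$. Then $n=z-v$ is nonzero and orthogonal to $\operatorname{dir}E$. Translating both points by $st$, $s\ge0$, preserves minimality.

For large $s$, the set $E''=N(v+st)$ is constant, so $t\perp\operatorname{dir}E''$. By optimality, $n$ is a combination of the normals of the active constraints, so $n\in\operatorname{dir}E''$. Thus $E$ and $E''$ form a right angle, which was excluded. This proves (11).

*Conclusion.* For an irreducible finite stochastic matrix, the stationary weight of a state is proportional to the sum, over spanning trees directed toward it, of the products of their transition probabilities (Freidlin & Wentzell, 2012, Chapter 6, Lemma 3.1). Apply this to $Q$ using (11).

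By (Q) and (8), $\mu_a=(1+o(1))\nu(B_a)$. Since $\sum_a\mu_a\to1$, the least tree cost over all roots is attained at a singleton. This gives (7). ∎

Right angles occur only on a null set of configurations. For two affinely independent subsets, a right angle means that the matrix of inner products between their difference vectors lacks full rank. This is a polynomial condition. It does not hold identically, as one sees by placing the smaller subset on top of the larger. Subsets of more than $d+1$ generic points span $\mathbb R^d$ and cause no right angle.

### A.4 CONSISTENCY

*Proof of Theorem 3(a).* By (T), $|\zeta|=o(1)$ outside a superexponentially small event, which we discard throughout. By (10), $u\in B_E$ then places $z$ within $o(1)$ of $\operatorname{conv}E$.

**Step 1: the mass of each block.** Define the height

$$h(E)=\tfrac12\min_{v\in V_E}\operatorname{dist}(v,\mathcal X)^2.$$

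It vanishes exactly on singletons. For $z=\sum_{a\in E}\lambda_aa\in\operatorname{conv}E$ and any $v'$,

$$\tfrac12\sum_a\lambda_a|v'-a|^2=\tfrac12|v'-z|^2+\tfrac12\sum_a\lambda_a|a-z|^2\le\tfrac12|v'-z|^2+h(E). \tag{14}$$

The inequality holds because the variance is at most the second moment about the minimizer defining $h(E)$. It is strict if $\lambda$ is a point mass and $|E|\ge2$.

Taking $v'\in V_{E'}$ shows that a transition from $B_E$ to $B_{E'}$ has probability at most $e^{-(h(E')-h(E)-o(1))/\eta^2}$.

For $t>0$, let $U_t$ be the union of the blocks of height at least $t$. By Lemma 1(a), the chain leaves $U_t$ with probability at least $1/2$ per step. Stationarity gives

$$\tfrac12\nu(U_t)\le\sum_{h(E)<t}\nu(B_E)\,e^{-(t-h(E)-o(1))/\eta^2}.$$

Induction over the finitely many heights yields

$$\nu(B_E)\le e^{-(h(E)-o(1))/\eta^2}. \tag{15}$$

**Step 2: the geometry of a cut.** Fix a nonempty proper subset $S\subset\mathcal X$, and put

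$$D=\operatorname{dist}(S,S^c),\qquad G=\eta\,e^{-D^2/(8\eta^2)},\qquad\Omega_S=\bigcup_{a\in S}V_{\{a\}}.$$

A *bridge* is a pair $a\in S$, $b\in S^c$ with $|a-b|=D$. Its midpoint has exactly $a,b$ as nearest atoms. Indeed, a third atom in the closed diametral ball would be at distance less than $D$ from both.

The triangle inequality gives

$$\operatorname{dist}(v',S)\ge D/2\qquad(v'\in\Omega_{S^c}), \tag{16}$$

with equality only at bridge midpoints.

Let $O_S=\{u:\sum_{a\in S}r_a(u)>1/2\}$. Its complement equals $O_{S^c}$ up to a Lebesgue-null set. Fix $0<\varepsilon<1/4$. Let $Z$ be the set of points that lie in the block of a bridge $\{a,b\}$ and have $|r_a-1/2|\le\varepsilon$. By (10), $O_{S^c}\cup Z$ lies within $o(1)$ of $\Omega_{S^c}$.

**Step 3: indirect crossings are negligible.** We claim that, at stationarity,

$$\Pr\big(u\in O_S\setminus Z,\ z\notin H,\ u'\in O_{S^c}\cup Z\big)=o(G). \tag{17}$$

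Split according to the block $B_E$ containing $u$. The face $E$ meets $S$. In each of the four possible cases, the probability has exponential rate strictly greater than $D^2/8$.

- *$E$ is a singleton.* The event $z\notin H$ has a positive rate by Lemma 1(c). The next step costs at least $D^2/8$ by (16).
- *$E\subseteq S$ and $|E|\ge2$.* By (15), the rate is at least $h(E)+\frac12\operatorname{dist}(\operatorname{conv}E,\Omega_{S^c})^2$. Equations (14) and (16) bound this below by $D^2/8$. Equality would force $v'$ to be a bridge midpoint and $\lambda$ to be concentrated on the bridge's end in $S$. But then (14) is strict.
- *$E$ meets both sides and is not a bridge.* Then $h(E)>D^2/8$ by (16) and its equality case.
- *$E=\{a,b\}$ is a bridge.* Then $h(E)=D^2/8$ and $r_a>1/2+\varepsilon$. Thus $|z-a|\le(1/2-\varepsilon)D+o(1)$. By (16), reaching $\Omega_{S^c}$ has an additional positive cost.

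This proves (17). The same bound holds with $S$ and $S^c$ exchanged.

**Step 4: direct crossings.** Let $z\in H_a$ with $a\in S$. Since $|z-a|\le\eta^3$ and $\|R_\eta\|=o(\eta^2)$, the density in (8) is $(1+o(1))\mathcal N(u';Ta,\eta^2F)$ uniformly on bounded sets.

Outside fixed small balls about the midpoints of bridges at $a$, the set $O_{S^c}\cup Z$ is farther than $D/2+\gamma$ from $a$. That part contributes $o(G)$. Inside the ball for a bridge $(a,b)$, all other responsibilities are exponentially small, so only $\ell=\log(r_b/r_a)$ matters.

Put $L^2=(a-b)^\top F(a-b)/\eta^2=D^2/\eta^2+O(1)$. By (2), under $\mathcal N(Ta,\eta^2F)$ the variable $\ell$ is Gaussian with mean $\log(w_b/w_a)-L^2/2$ and variance $L^2$. Its density is

$$\sqrt{\frac{w_b}{w_a}}\;\frac{e^{-L^2/8}}{\sqrt{2\pi}\,L}\;e^{-\ell/2}\exp\!\left(-\frac{(\ell-\log(w_b/w_a))^2}{2L^2}\right).$$

The part of the half-space $\{\ell>-C\}$ outside the small ball also has probability $o(G)$. Set $G_{ab}=2e^{-L^2/8}/(\sqrt{2\pi}L)$. This is symmetric in $a,b$ and comparable to $G$. Integrating the density gives

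$$\Pr(u'\in O_{S^c}\mid z)=\sum_{b:\,(a,b)\text{ a bridge}}\sqrt{w_b/w_a}\;G_{ab}+o(G),\qquad\Pr(u'\in Z\mid z)\le C\varepsilon G+o(G), \tag{18}$$

with $C$ independent of $\varepsilon$. The symmetric statements hold for $a\in S^c$.

The set $Z$ lies in finitely many slabs of width $O(\eta^2)$, so $\Pr(u'\in Z\mid z)\le C\eta$ for every $z$. Combining this with (17) and (18),

$$\nu(Z)\le C\varepsilon G+o(G)+C\eta\,\nu(Z).$$

Hence $\nu(Z)\le C\varepsilon G+o(G)$.

**Step 5: balance.** If $z\in H_a$, then $r_a(u)=1-o(1)$. To see this, note that $m(u)=a+o(1)$, and that the face $E$ of $u$ lies on a sphere with every other atom strictly outside. So $a$ belongs to $E$ and is an extreme point of its convex hull.

The preceding estimates now give

$$\Pr(u\in O_S,\ u'\in O_{S^c})=\sum_{\text{bridges }(a,b)}\mu_a\sqrt{w_b/w_a}\;G_{ab}+O(\varepsilon G)+o(G).$$

This equals the reverse flux by stationarity. Since $\varepsilon$ is arbitrary,

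$$\sum_{\text{bridges }(a,b)}\sqrt{w_aw_b}\;\frac{G_{ab}}G\left(\frac{\mu_a}{w_a}-\frac{\mu_b}{w_b}\right)\longrightarrow0. \tag{19}$$

Pass to any subsequence on which $\mu$ converges. Let $S$ be the set of atoms maximizing the limit of $\mu_a/w_a$. If $S\ne\mathcal X$, every term in (19) is eventually bounded below by a positive constant, a contradiction. All limiting ratios are therefore equal, and Lemma 1(c) makes them equal to one. ∎

### A.5 NECESSITY OF THE TAIL CONDITION

*Proof of Theorem 3(b).* A finite prior has $J\le K/\eta^2$ for some $K$. Suppose (T) fails. Symmetry and monotonicity then provide $\varepsilon,K,L>0$ and a sequence $\eta\to0$ such that

$$\Pr(\zeta>\varepsilon\mid J=j)\ge e^{-L/\eta^2}\qquad\text{for all }j\ge K/\eta^2.$$

Take atoms $-g,0,D$, where $g>\max(\varepsilon,8K/\varepsilon)$. Let $I$ be the interval on which $r_{-g}\in[\varepsilon/(4g),\varepsilon/(2g)]$. It has length of order $\eta^2$ and lies within $O(\eta^2)$ of $-g/2$. On $I$,

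$$m\ge-\varepsilon/2,\qquad\eta^2J\ge r_{-g}r_0\,g^2\ge g\varepsilon/8>K.$$

Starting in $H_{-g}$ or $H_0$, require three successive events:

1. The observation lands in $I$, at exponential rate $g^2/8$.
2. The perturbation exceeds $\varepsilon$, at rate at most $L$. Then $z\ge\varepsilon/2$.
3. The next observation exceeds $D/2+\varepsilon/4$, at rate at most $(D-\varepsilon/2)^2/8$.

By (Q), the chain then enters $H_D$ with probability $1-o(1)$. Choose $D$ so large that

$$g^2/8+L+(D-\varepsilon/2)^2/8<D^2/8.$$

Lemma 1(b) bounds the exit probability from $H_D$ by $\eta^{-C}e^{-D^2/(8\eta^2)}$. Equation (9) gives $\mu_{-g}+\mu_0\to0$, and hence $\mu_D\to1$. ∎

### A.6 GAUSSIAN MIXTURES

*Proof of Proposition 1.* Put $\rho=\kappa/(1+\kappa)$. Let $\bar a(u)$ and $\operatorname{Var}(u)$ be the conditional mean and variance of the component center. Then

$$m=\rho u+(1-\rho)\bar a,\qquad J=\rho+(1-\rho)^2\operatorname{Var}.$$

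The transition is $u'\sim\mathcal N(m,s^2)$, where $s^2=1+R_\eta+J^\beta$ and $\beta\in\{1,2\}$. In this proof, constants are independent of $D$, and limits are as $D\to\infty$.

We have $1\le s^2\le CD^4$ and $|m|\le\rho|u|+D$. The Lyapunov function $u^2$ and the positive transition density give a unique stationary law with second moment at most $CD^4$. Thus $\nu(|u|>D^3)\to0$.

On $O=[3D/4,\infty)$, we have $\bar a=D-o(1)$ and $s^2\le3$. The exit probability from $O$ is therefore at most $e^{-\gamma_0D^2}$, where $\gamma_0=(1-\rho)^2/100$.

Where the two left responsibilities are equal, $\operatorname{Var}=g^2+o(1)$. For large $g$, there is consequently a fixed bounded interval $I$ on which $s^2\ge J>2/\gamma_0$. From $I$, one step reaches $O$ with probability at least $e^{-\gamma_0D^2/4}$.

It remains to reach $I\cup O$ from $|u|\le D^3$. Each step lands in any prescribed interval of fixed length, at bounded distance from $m(u)$, with probability at least $\gamma D^{-2}$. Use one such step to move at least distance one from $(g+D)/2$. To the right of this excluded interval, $\bar a=D-o(1)$. To its left, $|\bar a|\le g+o(1)$.

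Subsequent steps with $|u'-m(u)|\le1$ preserve the side. After $O(\log D)$ of them, the chain reaches either $O$ or a fixed bounded set. From that bounded set, one further step reaches $I$ with probability at least $\gamma D^{-2}$.

Thus $O$ is reached within $C\log D$ steps with probability at least $e^{-C\log^2D-\gamma_0D^2/4}$. By (9),

$$\nu\big([-D^3,D^3]\setminus O\big)\le C\log D\;e^{C\log^2D-3\gamma_0D^2/4}\longrightarrow0.\qquad∎$$
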